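# A sharp bound on the storage capacity of feed-forward layered neural networks with sequence processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest storage capacity that sequence processing can give to a feed-forward layered network of unbiased binary patterns and binary units with a monotone response. For every translation-invariant pattern interaction of finite range, symmetric or not and possibly different on each layer, the capacity is at most the Hebbian value $\alpha_H\simeq0.269$, at every temperature. Above this load, in the limit of infinite width, the largest overlap on layer $l$ is $O(l^{-1/2})$ uniformly in the interaction. Both the threshold and the uniform exponent are optimal. In two-block models, retrieval at a load $\alpha>\alpha_H$ requires the condensed patterns to carry a relative weight of at least $\alpha/\alpha_H$.

## I. INTRODUCTION

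Learning rules that associate each pattern with its neighbours in a sequence produce states that the Hebbian rule does not. Symmetric associations lead to correlated attractors [1,2], whose span can be enlarged by anti-Hebbian terms [3] or by associations of longer range [4]. Asymmetric associations lead to limit cycles [5]. The storage capacity of these states has been computed one rule at a time, by solving the order-parameter equations numerically.

The feed-forward layered network of Domany, Kinzel and Meir [6] is well suited to comparing rules, since its dynamics is solvable near saturation. With the Hebbian rule its capacity is

$$
\alpha_H=\max_{y>0}g(y)\simeq0.269,\qquad g(y)=\frac{\operatorname{erf}^2(y/\sqrt2)}{y^2}-\frac2\pi e^{-y^2}. \tag{1}
$$

Metz and Theumann extended the solution to asymmetric [7] and symmetric [8] nearest-neighbour sequences, and found a phase of period-two cycles in the second case. Their interaction has one block for the condensed patterns and another, with Hebbian fraction $b$, for the remaining patterns. Varying $b$ raises the capacity. They report $\alpha_c=0.6438$ at $b=0.5$ in the asymmetric model, and an optimum at $b\simeq0.748$ in the symmetric one.

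We ask how far the capacity can be raised when all patterns are stored by the same rule. There are reasons to expect a gain. A sequential interaction filters the overlaps along the sequence, so it might pass a correlated state while rejecting most of the crosstalk. A cycle might also alternate between overlap profiles in a way that keeps the noise from accumulating.

We prove that no gain is possible for binary units with a monotone response and unbiased patterns, when the limit of large width is taken before that of large depth. No translation-invariant rule of finite range sustains an overlap above $\alpha_H$, even if the rule is chosen afresh on every layer. No assumption is made about the attractor, so fixed points, cycles and non-periodic motion are all covered. To our knowledge, no sharp bound valid for all such rules was known.

The proof combines a signal-to-noise ratio that decreases from layer to layer with a sharp inequality for threshold functions of binary variables. The inequality uses Hölder's inequality for characteristic functions, as in Haagerup [9] and Ball [10], and a comparison of distribution functions in the spirit of Nazarov and Podkorytov [11]. Its error term is quadratic in the largest coefficient. Yu [12] obtained an error of that order for the first absolute moment of a sum of signs. Here a matrix inequality with its exact constant is needed.

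Section II defines the model, Sec. III contains the results, and Sec. IV discusses their scope. Appendix A proves the inequality and Appendix B derives the recursion relations.

## II. THE MODEL AND THE DYNAMICS

Each layer $l=1,2,\dots$ has $N$ units $S_i(l)=\pm1$ and $p$ patterns, with $p/N\to\alpha>0$. All components $\xi_i^\mu(l)=\pm1$ are independent and unbiased. The couplings are

$$
J_{ij}(l)=\frac1N\sum_{\mu,\rho}\xi_i^\mu(l+1)X_{\mu\rho}(l)\xi_j^\rho(l). \tag{2}
$$

Given the patterns and layer $l$, the units of layer $l+1$ are independent, with means $f\big(\sum_jJ_{ij}(l)S_j(l)\big)$. The response $f$ is any nondecreasing function with limits $\pm1$ at $\pm\infty$. The usual choices are $\tanh\beta x$ at temperature $T=1/\beta$ and $\operatorname{sgn}x$ at $T=0$.

In a **homogeneous sequence rule** the patterns form either one ring of length $p$, or $p/c$ uncoupled rings of fixed length $c$. On every ring,

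$$
X_{\mu\rho}(l)=\kappa_l(\mu-\rho), \tag{3}
$$

where $\kappa_l$ is a nonzero real function of finite support on $\mathbb Z$ or $\mathbb Z_c$, independent of $N$. Its range, signs and dependence on $l$ are arbitrary. The symmetric kernel of Ref. [8] is

$$
\kappa(n)=\nu\delta_{n,0}+(1-\nu)(\delta_{n,1}+\delta_{n,-1}). \tag{4}
$$

In a **two-block rule**, as in Refs. [7,8], a ring of $c$ condensed patterns and a ring of $p-c$ other patterns have separate kernels.

We write $A(l)$ for the convolution operator on the stimulated ring and $B(l)$ for the one on a ring of typical patterns. As $N\to\infty$, each acts on $\ell^2(\mathbb Z)$ or $\ell^2(\mathbb Z_c)$. For a homogeneous rule, $A(l)=B(l)$.

The stimulus $S_i(1)$ is drawn independently at each site, from a fixed law conditional on finitely many components $\xi_i^\mu(1)$ of the stimulated ring. Its mean overlap vector $m(1)$ has finite support. A single pattern, $m_\mu(1)=\delta_{\mu,0}$, is the standard example.

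Let $z$ be a standard Gaussian variable with density $\phi$, and let brackets denote the average over all random variables displayed. The macroscopic dynamics is

$$
\begin{aligned}
h(l)&=A(l)m(l),\\
m(l+1)&=\big\langle\xi\,f(\xi\cdot h(l)+\Delta(l)z)\big\rangle,\\
K(l)&=\Delta(l)^{-1}\big\langle z\,f(\xi\cdot h(l)+\Delta(l)z)\big\rangle .
\end{aligned} \tag{5}
$$

The noise variance is $\Delta^2(l)=\alpha[Q_B(l)]_{00}>0$, where, for $D=A$ or $B$,

$$
R_D(1)=I,\qquad Q_D(l)=D(l)R_D(l)D(l)^{\mathsf T},\qquad R_D(l+1)=I+K^2(l)Q_D(l). \tag{6}
$$

These are convolution operators, so their diagonals are constant. For the model of Ref. [8], one has $K=\beta(1-q)$, and Eq. (6) is the recursion found there for the noise correlations $C_n^2=\alpha[Q_B]_{0n}$.

Appendix B shows that the microscopic overlaps $M_\mu(l)=N^{-1}\sum_i\xi_i^\mu(l)S_i(l)$ satisfy, for each fixed $l$,

$$
\max_\mu|M_\mu(l)-m_\mu(l)|\to0\quad\text{in probability as }N\to\infty. \tag{7}
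$$

Here $m_\mu=0$ outside the stimulated ring.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute component. Bessel's inequality gives $\|m(l)\|\le1$. We say that the network *retrieves* if $\limsup_l\|m(l)\|_\infty>0$. The capacity is the supremum of the loads at which it retrieves.

## III. RESULTS

Consider first the homogeneous rules.

**Theorem 1.** *For every homogeneous sequence rule, every response and stimulus as in Sec. II, and every $\alpha>\alpha_H$,*

$$
\|m(l+1)\|_\infty^2\le\frac{2/\pi}{\alpha+(\alpha-\alpha_H)(l-1)},\qquad l\ge1. \tag{8}
$$

*In particular, the capacity is at most $\alpha_H$.*

For Gaussian patterns, integration by parts in Eq. (5) would give $m(l+1)=K(l)h(l)$. The signal would then be amplified by the same factor as the noise already present, and nothing would compensate for the noise added by each layer. Retrieval depends on the failure of this identity for binary patterns. The following inequality, proved in Appendix A, limits that failure. We write $P\preceq P'$ when $P'-P$ is positive semidefinite.

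**Proposition.** *Let $h$ have finite support, let $\Delta>0$, and let $m'$ and $K$ be the overlap vector and gain given by Eq. (5). Then*

$$
m'm'^{\mathsf T}\preceq K^2hh^{\mathsf T}+\alpha_H\frac{\|h\|_\infty^2}{\Delta^2}\,I. \tag{9}
$$

The last term involves only the largest component of $h$, however many patterns are condensed.

*Proof of Theorem 1.* Define the signal-to-noise ratio and the relative weight of the stimulated patterns by

$$
\Gamma(l)=m(l)^{\mathsf T}R_A(l)^{-1}m(l),\qquad w(l)=\frac{\alpha[Q_A(l)]_{00}}{\Delta^2(l)}. \tag{10}
$$

For a homogeneous rule $w(l)=1$, but we keep it for later use. Since $R_A\succeq I$, we have $\Gamma\le1$. Below we omit the subscript $A$ and mark layer $l+1$ by a prime.

The Cauchy–Schwarz inequality gives $mm^{\mathsf T}\preceq\Gamma R$. Multiplying by $A$ on the left and $A^{\mathsf T}$ on the right, and then taking diagonal entries, we obtain

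$$
hh^{\mathsf T}\preceq\Gamma Q,\qquad \frac{\|h\|_\infty^2}{\Delta^2}\le\frac{w\Gamma}{\alpha}. \tag{11}
$$

Put $\theta=w\alpha_H/\alpha$ and suppose that $\theta\le1$. Equations (9), (11) and (6) give

$$
m'm'^{\mathsf T}\preceq\Gamma(K^2Q+\theta I)=\Gamma\,[R'-(1-\theta)I].
$$

Evaluate both quadratic forms at $v=R'^{-1}m'$. Since $\Gamma'=v\cdot m'\le\|v\|$,

$$
\Gamma'^2\le\Gamma[\Gamma'-(1-\theta)\|v\|^2]\le\Gamma[\Gamma'-(1-\theta)\Gamma'^2].
$$

If $m$ vanishes on some layer, it vanishes on all later ones. Otherwise we divide by $\Gamma\Gamma'^2$ and find

$$
\frac1{\Gamma(l+1)}\ge\frac1{\Gamma(l)}+1-\frac{w(l)\alpha_H}{\alpha}. \tag{12}
$$

With $w=1$, this yields $\alpha/\Gamma(l)\ge\alpha+(\alpha-\alpha_H)(l-1)$.

The function $x\mapsto\langle f(x+\Delta z)\rangle$ has slope at most $\langle|z|\rangle/\Delta=\sqrt{2/\pi}/\Delta$. Averaging first over $\xi_\mu$ in Eq. (5) therefore gives

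$$
|m'_\mu|\le\sqrt{2/\pi}\,|h_\mu|/\Delta. \tag{13}
$$

Together with Eq. (11), this proves Eq. (8). ∎

We show next that neither the threshold nor the exponent can be improved.

**Theorem 2.** *Let $T=0$ and $m_\mu(1)=\delta_{\mu,0}$.*

*(a) If $A=B$ is a nonzero multiple of a shift, including the identity, and $\alpha\le\alpha_H$, then $\|m(l)\|_\infty>0.83$ on every layer. In particular, the symmetric rule (4) with $\nu=0$, on rings of length two, has a period-two limit cycle up to the load $\alpha_H$.*

*(b) For every $\alpha>0$ there is a constant $C>0$ such that, for each sufficiently large $l$, some layer-independent symmetric homogeneous rule has $\|m(l+1)\|_\infty^2\ge C/l$.*

*Proof.* (a) Only one overlap is nonzero on each layer. The ratio $y_l=\|h(l)\|_\infty/\Delta(l)$ obeys the Hebbian recursion of Ref. [6],

$$
y_{l+1}^2=\frac{\operatorname{erf}^2(y_l/\sqrt2)}{\alpha+4\phi^2(y_l)},\qquad y_1^2=\frac1\alpha .
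$$

Let $y_*$ be the maximizer in Eq. (1). The right side increases with $y_l$, and it is at least $y_*^2$ at $y_l=y_*$. Also $y_1\ge y_*$, because $\alpha_Hy_*^2\le1$. Hence $y_l$ is a bounded monotone sequence that stays at or above $y_*$.

The overlap is thus at least $\operatorname{erf}(y_*/\sqrt2)$, which exceeds $0.83$ by Eq. (A3) below. On a ring of length two, the rule (4) with $\nu=0$ is twice the shift, so the overlap alternates between the two patterns.

(b) Take rings of length $c$, with every entry of $A$ equal to one. All components of $h(l)/\Delta(l)$ have a common value $y_l$. With $k_l=K(l)\Delta(l)$, Eqs. (5) and (6) become

$$
y_{l+1}=\frac{m_0(l+1)}{\sqrt{k_l^2+\alpha/c}},\qquad cy_1^2=\frac1\alpha .
$$

Jensen's inequality gives $k_l=2\langle\phi(y_l\sum_\mu\xi_\mu)\rangle\ge2\phi(0)e^{-cy_l^2/2}$. Equations (A7) and (A10) below give $|m_0(l+1)-k_ly_l|\le\frac23\phi(0)y_l^3$.

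As long as $cy_l^2\le2/\alpha$, it follows that $y_{l+1}/y_l=1+O(1/c)$, with a constant depending only on $\alpha$. There is therefore an $\epsilon>0$ such that, for large $c$, the quantity $cy_l^2$ stays in $[1/(2\alpha),2/\alpha]$ for all $l\le\epsilon c$. On these layers $m_0^2(l+1)$ is at least a constant times $1/c$. Choose $c=\lceil l/\epsilon\rceil$. ∎

We turn finally to the two-block rules. Here $w(l)=[Q_A(l)]_{00}/[Q_B(l)]_{00}$ compares the accumulated squared gain of a condensed pattern with that of a typical pattern.

**Theorem 3.** *If a two-block rule retrieves at load $\alpha$, then*

$$
\alpha\le\alpha_H\limsup_{l\to\infty}w(l). \tag{14}
$$

*Proof.* Otherwise $w(l)\alpha_H/\alpha\le\theta_0<1$ for all large $l$. Equation (12) then gives $\Gamma(l)\to0$, and Eqs. (11) and (13) give $\|m(l)\|_\infty\to0$. ∎

With $w$ defined by Eq. (10), this argument uses no property of $\Delta(l)$ except positivity. It therefore also applies with the initialization $C_n^2(1)=\alpha$ used in Refs. [7,8].

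For example, at $\nu=1$ the model of Ref. [8], initialized as in Eq. (6), has $w(1)=[b^2+2(1-b)^2]^{-1}$. This is about $1.46$ at the reported optimum. Retrieval at the load $0.6438$ of Ref. [7] requires $\limsup_l w(l)$ to be at least about $2.39$.

## IV. DISCUSSION

Theorems 1 and 2 show that the maximum capacity over all homogeneous sequence rules and monotone responses is exactly $\alpha_H$. In particular, when the kernel (4) is applied to all patterns alike, neither correlated states nor period-two cycles survive above this load, for any $\nu$ or $T$.

Theorem 3 reconciles this with the larger values in Refs. [7,8]. Those values require the condensed patterns to be favoured over the others, and they cannot be reached by giving every pattern the same sequence rule. A two-block model with $b=\nu$ still has rings of different lengths, so it falls under Theorem 3 rather than Theorem 1.

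The results have some limits. We take $N\to\infty$ at fixed depth, with ranges that do not grow with $N$. On an infinite ring, Eq. (8) controls each overlap but not the sum of their squares. We have not shown that shifts are the only optimal rules. Biased patterns, non-monotone responses and lateral connections are not covered. Within the learning rule (2), an improvement on $\alpha_H$ must leave this setting or treat the patterns unequally.

## APPENDIX A: THE INEQUALITY FOR ONE LAYER

### 1. Auxiliary functions

For $n\ge0$ and $y\ge0$ put

$$
e_n(y)=\int_0^1r^{2n}e^{y^2(1-r^2)/2}\,dr .
$$

These functions increase with $y$ and decrease with $n$. Integration by parts gives

$$
(2n+1)e_n=1+y^2e_{n+1},\qquad e_1(y)=\sum_{j\ge0}\frac{y^{2j}}{(2j+3)!!}. \tag{A1}
$$

Since $\operatorname{erf}(y/\sqrt2)=2y\phi e_0$, we have

$$
(\phi e_0)'=-y\phi e_1,\qquad g=4\phi^2(e_0^2-1),\qquad g'=8y\phi^2(1-e_0e_1). \tag{A2}
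$$

Thus $g$ has a unique maximizer $y_*$, determined by $e_0e_1=1$.

At $y^2=1.9$, $2$ and $3.72$, the series gives $e_1=0.50310$, $0.51504$ and $0.79296$, respectively, to five decimals. The first two values give $e_0e_1=0.984\ldots$ and $1.045\ldots$, and the first gives $g=0.26904\ldots$. Consequently

$$
1.9<y_*^2<2,\qquad 0.5<e_1(y_*)<0.52,\qquad \alpha_H>0.269>\frac1{3.72},\qquad e_1(\sqrt{3.72})<0.8. \tag{A3}
$$

### 2. An estimate for sums of signs

Set $\gamma=11/10$.

**Lemma.** *Let $\mathbf y$ be a finite vector with $0<y_\rho\le Y$. Fix $\mu$ and let $U=\eta+\sum_{\rho\ne\mu}y_\rho\xi_\rho$, where $\eta$ is any random variable independent of the signs. For every $\sigma>0$,*

$$
\big\langle e^{-U^2/2\sigma^2}\big\rangle\le\frac{\max(Y,\sqrt\gamma\,\sigma)}{\|\mathbf y\|}. \tag{A4}
$$

*Proof.* We first show that, for $0<a\le1$, the variable $|\cos(a\sqrt\gamma z)|$ is stochastically smaller than $e^{-a^2z^2/2}$.

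For $0<x<\pi/2$, put $L=\sqrt{-2\ln\cos x}$ and

$$
\chi(r)=\mathbf 1\{|r|<L\}-\mathbf 1\{|\cos(\sqrt\gamma r)|>\cos x\}.
$$

We need $\int\chi(r)\phi(r/a)\,dr\ge0$. The function $\chi$ is nonnegative for $|r|<L$ and nonpositive elsewhere, while $\phi(r/a)/\phi(r)$ is nonincreasing in $|r|$. Hence

$$
\int\chi(r)\phi(r/a)\,dr\ge\frac{\phi(L/a)}{\phi(L)}\,G(x),\qquad G(x)=\int\chi(r)\phi(r)\,dr .
$$

It remains to prove $G\ge0$. The function $G$ vanishes at both endpoints. With $S=\sin^2x$,

$$
G'(x)=\sqrt{\frac2\pi}\left[\frac{S}{-\ln(1-S)}\right]^{1/2}-\frac2{\sqrt\gamma}\sum_{j\in\mathbb Z}\phi\!\left(\frac{x+j\pi}{\sqrt\gamma}\right). \tag{A5}
$$

The expression in square brackets equals $\int_0^1(1-S)^r\,dr$, so the first term is concave in $S$. By Poisson summation and Jacobi's triple product, with $q=e^{-2\gamma}$, the term subtracted is

$$
\frac2\pi\sum_{j\in\mathbb Z}q^{j^2}e^{2ijx}=\frac2\pi\prod_{n\ge1}(1-q^{2n})\big[(1+q^{2n-1})^2-4q^{2n-1}S\big].
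$$

This is a product of positive decreasing affine functions of $S$, and is therefore convex.

Thus $G'$ is concave as a function of $S$. It is positive at $S=0$, since $\sum_je^{-j^2\pi^2/2\gamma}<1.03<\sqrt\gamma$. It follows that $G$ first increases and then decreases, so $G\ge0$.

The stochastic comparison gives $\langle|\cos(a\sqrt\gamma z)|^t\rangle\le(1+ta^2)^{-1/2}$ for all $t>0$. Put $a_\rho=y_\rho/Y$, $s=\sum_{\rho\ne\mu}a_\rho^2$ and $\sigma_0=Y/\sqrt\gamma$. Hölder's inequality with exponents $s/a_\rho^2$ yields

$$
\big\langle e^{-U^2/2\sigma_0^2}\big\rangle=\big\langle e^{izU/\sigma_0}\big\rangle\le\Big\langle\prod_{\rho\ne\mu}|\cos(a_\rho\sqrt\gamma z)|\Big\rangle\le\frac1{\sqrt{1+s}}\le\frac Y{\|\mathbf y\|}. \tag{A6}
$$

This also holds for an empty product, and it proves Eq. (A4) for $\sigma\le\sigma_0$.

For $\sigma>\sigma_0$, use

$$
e^{-x^2/2\sigma^2}=\frac{\sigma}{\sigma_0}\big\langle e^{-(x+\eta')^2/2\sigma_0^2}\big\rangle,
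$$

where $\eta'$ is an independent centred Gaussian of variance $\sigma^2-\sigma_0^2$. Then apply Eq. (A6) with $\eta+\eta'$ in place of $\eta$. ∎

### 3. Reduction to one variable

We now prove the Proposition. By rescaling the argument of $f$ and changing the signs of patterns, we may take $\Delta=1$ and $h=\mathbf y$ with $y_\mu\ge0$. Components with $y_\mu=0$ have $m'_\mu=0$ and can be dropped. The case $\mathbf y=0$ is trivial.

Put $Y=\|\mathbf y\|_\infty$. If $\alpha_HY^2\ge1$, Eq. (9) follows from $\|m'\|\le1$. We may therefore assume $0<Y^2<3.72$.

Because $f$ is monotone, there is a random variable $\eta$ such that $f(x)=\langle\operatorname{sgn}(x+\eta)\rangle$ outside a countable set. Put $U_\mu=\eta+\sum_{\rho\ne\mu}y_\rho\xi_\rho$. Averaging over $z$ and $\xi_\mu$ gives

$$
m'_\mu=\Big\langle\int_{-y_\mu}^{y_\mu}\phi(U_\mu+r)\,dr\Big\rangle,\qquad K=\big\langle\phi(U_\mu+y_\mu)+\phi(U_\mu-y_\mu)\big\rangle. \tag{A7}
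$$

Define

$$
\bar y=\min(Y,y_*),\qquad \tau=\frac1{e_0(\bar y)},\qquad \Lambda=\sqrt{(1-\tau^2)\alpha_H},
$$

$$
\psi_y(x)=\frac1y\int_{-y}^y\phi(x+r)\,dr-\tau[\phi(x+y)+\phi(x-y)].
$$

Then $m'_\mu-\tau Ky_\mu=y_\mu\langle\psi_{y_\mu}(U_\mu)\rangle$. We shall prove

$$
|\langle\psi_{y_\mu}(U_\mu)\rangle|\le\Lambda Y/\|\mathbf y\|. \tag{A8}
$$

This implies $\|m'-\tau K\mathbf y\|\le\Lambda Y$. For any vector $v$ we then have

$$
|v\cdot m'|\le\tau|Kv\cdot\mathbf y|+\sqrt{1-\tau^2}\,\sqrt{\alpha_H}\,Y\|v\|,
$$

and the Cauchy–Schwarz inequality gives Eq. (9).

The Lemma allows arbitrary shifts of $U_\mu$. To prove Eq. (A8), it therefore suffices to bound each of $\psi_y$ and $-\psi_y$ from above, for $0<y\le Y$, by an average of translates of a function $d\,e^{-x^2/2\sigma^2}$ with

$$
d\,\max(Y,\sqrt\gamma\,\sigma)\le\Lambda Y. \tag{A9}
$$

### 4. The bound on $-\psi_y$

The error formula for the trapezoidal rule is

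$$
\int_{-y}^y\phi(x+r)\,dr-y[\phi(x+y)+\phi(x-y)]=-\frac12\int_{-y}^y(y^2-r^2)\phi''(x+r)\,dr. \tag{A10}
$$

Since $\tau<1$, it shows that $-\psi_y$ is at most $\frac23\tau y^2$ times an average of translates of $\phi''$. Maximizing $(x^2-1)e^{-3x^2/8}$ gives

$$
\phi''(x)\le\tfrac83e^{-11/8}\phi(0)\,e^{-x^2/8}\le0.27\,e^{-x^2/8}.
$$

We can thus take $\sigma=2$ and $d=0.18\,\tau Y^2$. Here $\gamma\sigma^2=4.4>Y^2$, so Eq. (A9) becomes

$$
4.4\,(0.18)^2\,\frac{\tau^2Y^2}{1-\tau^2}\le\alpha_H. \tag{A11}
$$

The fraction is at most $3/2$. For $Y\le y_*$, this follows from $\tau^{-1}=e_0(Y)\ge1+Y^2/3$. For $Y>y_*$, it follows from $\tau=e_1(y_*)<0.52$ and $Y^2<3.72$. The left side of Eq. (A11) is therefore below $0.22$, as required.

### 5. The bound on $\psi_y$

Expanding hyperbolic cosines gives

$$
\psi_y(x)=2\phi(y)e^{-x^2/2}\sum_{n\ge0}[e_n(y)-\tau]\frac{(xy)^{2n}}{(2n)!}. \tag{A12}
$$

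Put $P(y)=2\phi(y)[e_0(y)-\tau]>0$. By Eq. (A2), $P'=2y\phi\,(\tau-e_1)$. We have $e_1(\bar y)\le\tau$, with equality when $\bar y=y_*$. The maximum of $P$ on $[0,Y]$ is therefore attained at $\bar y$, and

$$
P(y)^2\le P(\bar y)^2=(1-\tau^2)g(\bar y)\le\Lambda^2. \tag{A13}
$$

*Case $y_*<y\le Y$.* Equation (A3) gives $0.5<\tau<0.52$, $\Lambda>0.44$ and $e_1(y)<0.8$. By Eq. (A1),

$$
e_2(y)\le e_2(\sqrt{3.72})<1.4/3.72<\tau .
$$

All terms with $n\ge2$ in Eq. (A12) are thus nonpositive. Since $2y^2\phi(y)\le4\phi(0)/e<0.59$, we have $2y^2\phi(y)[e_1(y)-\tau]<0.177<0.41\Lambda$. Hence

$$
\psi_y(x)\le\Lambda e^{-x^2/2}(1+0.41x^2/2)\le\Lambda e^{-0.59x^2/2}.
$$

Condition (A9) holds with $d=\Lambda$, because $\gamma/0.59<1.9<Y^2$.

*Case $y\le\bar y$.* Now all terms with $n\ge1$ are nonpositive. Keeping $n=0,1$ and using $1-t\le e^{-t}$, we get

$$
\psi_y(x)\le P(y)e^{-x^2/2\sigma^2},\qquad \sigma^2=\frac{e_0(y)-\tau}{1-\tau+\tau y^2}\le1 .
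$$

If $Y^2\ge\gamma$, Eq. (A13) gives Eq. (A9). It remains to show that $\gamma P^2\sigma^2\le\Lambda^2Y^2$ when $Y^2<\gamma$. We prove this for all $Y^2\le5/4$.

Put

$$
u=Y^2,\qquad \lambda=y^2/u\in(0,1],\qquad \delta=3e_1(Y),\qquad \varepsilon=\delta u/3 .
$$

Then $\tau=1/(1+\varepsilon)$ and $e_0(y)\le1+\lambda\varepsilon$. Consequently

$$
e_0(y)-\tau\le\tau\varepsilon(1+\lambda+\lambda\varepsilon),\qquad 1-\tau+\tau y^2=\frac{\tau u(\delta+3\lambda)}3,\qquad 1-\tau^2=\tau^2\varepsilon(2+\varepsilon).
$$

Substitution gives

$$
\frac{P^2\sigma^2}{(1-\tau^2)Y^2}\le\frac2{3\pi}\,\Omega,\qquad \Omega=\frac{\delta^2e^{-\lambda u}(1+\lambda+\lambda\varepsilon)^3}{(\delta+3\lambda)(2+\varepsilon)}. \tag{A14}
$$

We claim that $\Omega\le1$. The series (A1) and the convexity of $-\ln(1-u/5)$ on $[0,5/4]$ give

$$
1\le\delta\le(1-u/5)^{-1}\le(4/3)^{4u/5}.
$$

In particular $\varepsilon\le u/2$, and so

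$$
\Big(1+\frac{\lambda\varepsilon}{1+\lambda}\Big)^3\le\Big(1+\frac\varepsilon2\Big)e^{\lambda u/(1+\lambda)}.
$$

It follows that

$$
\Omega\le\frac{(1+\lambda)^3}{2(1+3\lambda)}\Big(\frac{16}9\Big)^{4u/5}\exp\Big(-\frac{u\lambda^2}{1+\lambda}\Big).
$$

The logarithm of the right side is affine in $u$, so it suffices to check the two endpoints. At $u=0$ the right side is at most one, because $(1+\lambda)^3\le1+7\lambda\le2+6\lambda$. At $u=5/4$ its logarithmic derivative in $\lambda$ is

$$
\frac{\lambda(2-3\lambda)(7+5\lambda)}{4(1+\lambda)^2(1+3\lambda)} .
$$

The maximum is at $\lambda=2/3$, where the value is $(10/9)^3e^{-1/3}<1$.

Thus $\Omega\le1$. Since $2\gamma/(3\pi)<0.24<\alpha_H$, Eq. (A14) gives $\gamma P^2\sigma^2\le\Lambda^2Y^2$. This completes the proof of the Proposition. ∎

## APPENDIX B: RECURSION RELATIONS

We prove Eq. (7), which justifies the signal-to-noise calculation of Refs. [6–8] for the rules of Sec. II. Limits of random quantities are in probability.

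For $H\in\mathbb R^p$, put $F_f(H)=\langle\xi f(\xi\cdot H)\rangle$. Conditional on the patterns and states of the first $l$ layers, the vectors $\xi_i(l+1)S_i(l+1)$ are independent and identically distributed. Their second-moment matrix is $I$, and their mean has norm at most one. Thus

$$
M(1)=m(1)+\zeta(1),\qquad M(l+1)=F_f(X(l)M(l))+\zeta(l+1), \tag{B1}
$$

where each $\zeta=N^{-1}\sum_iV_i$ is an average of conditionally independent centred vectors with covariance at most $I$. Hoeffding's inequality and a union bound give $\|\zeta(l)\|_\infty\to0$.

For deterministic matrices $Z$ of bounded operator norm, we claim that

$$
\zeta(j)^{\mathsf T}Z\zeta(k)-\delta_{jk}\,N^{-1}\operatorname{tr}Z\to0. \tag{B2}
$$

For $j<k$, the conditional mean is zero and the variance is $O(1/N)$. The case $j>k$ follows by transposition.

For $j=k$, we may take $Z$ symmetric. The terms with $i\ne i'$ have total mean zero and variance at most $2N^{-2}\operatorname{tr}Z^2=O(1/N)$. For the remaining terms, $V_i^{\mathsf T}ZV_i=\xi_i^{\mathsf T}Z\xi_i+O(\sqrt N)$, and $\xi_i^{\mathsf T}Z\xi_i$ has mean $\operatorname{tr}Z$ and variance $O(N)$. This proves Eq. (B2).

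Define $n(1)=\zeta(1)$ and $n(l+1)=K(l)X(l)n(l)+\zeta(l+1)$. The absolute row and column sums of $X(l)$ are bounded in $N$. Expanding $n(l)$ and using Eqs. (B2) and (6) gives

$$
\|n(l)\|_\infty\to0,\qquad \|X(l)n(l)\|_\infty\to0,\qquad \|X(l)n(l)\|^2\to\alpha[Q_B(l)]_{00}=\Delta^2(l). \tag{B3}
$$

A separate block of fixed size contributes only $O(1/N)$ to these traces.

We also need a deterministic fact. Let $h$ be fixed and of finite support, and let $\omega\in\mathbb R^p$ satisfy $\|\omega\|_\infty\to0$ and $\|\omega\|\to\Delta>0$. With $m'$ and $K$ as in Eq. (5),

$$
\|F_f(h+\omega)-m'-K\omega\|\to0. \tag{B4}
$$

Suppose first that $f$ has three bounded derivatives. On the support of $h$, Eq. (B4) follows from the central limit theorem. Outside it, Taylor's formula gives

$$
[F_f(h+\omega)]_\mu=\omega_\mu\big\langle f'(\xi\cdot(h+\omega))\big\rangle+O(|\omega_\mu|^3)
$$

uniformly in $\mu$. The average tends to $K$, and the remainder tends to zero in norm.

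For general $f$, take a smooth approximation $\tilde f$. Bessel's inequality gives

$$
\|F_f(h+\omega)-F_{\tilde f}(h+\omega)\|^2\le\big\langle(f-\tilde f)^2(\xi\cdot(h+\omega))\big\rangle .
$$

Since $f$ is bounded and continuous almost everywhere, the right side tends to $\langle(f-\tilde f)^2(\xi\cdot h+\Delta z)\rangle$. This can be made arbitrarily small, and it also bounds the squared changes in $m'$ and $K\Delta$. Hence Eq. (B4) holds for $f$.

We now show by induction that $\|M(l)-m(l)-n(l)\|\to0$. The difference is zero for $l=1$. If the statement holds on layer $l$, then $\omega=X(l)M(l)-h(l)$ differs from $X(l)n(l)$ by a vector of vanishing norm. By Eq. (B3), we may apply Eq. (B4) to $\omega$, and Eq. (B1) gives the statement on layer $l+1$. Since $\|n(l)\|_\infty\to0$, Eq. (7) follows. ∎
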